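# When Does Parallelization Help in Federated Online Learning? The Minimax Regret of Every Drift Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated learning, $M$ clients give a linear speedup on stationary data and no speedup against an unrestricted adversary. Sahu, Jawanpuria and Sharma showed that the speedup survives a stochastically extended adversary whose temporal heterogeneity is small. We determine which restrictions on the adversary allow a speedup, and how large it is. A *drift model* is any countable list of budgets on continuous, finite-memory costs of the clients' gradients at the optimum. For smooth convex losses on a ball of radius $D$, every drift model, every $M$ and every synchronization period $\tau$, the minimax network regret as $T\to\infty$ is
$$\Theta\Big(D\sqrt{T\,(\sigma^2/M+W)}\Big)+o(\sqrt T),$$
with absolute constants. Here $\sigma^2$ is the gradient variance, and $W$ is the largest variance of an affordable stationary drift that no client can predict. One algorithm attains this bound for all models at once, knowing only $T$ and $D$. With communication at every step, the speedup is unbounded exactly when the model excludes all nonzero martingale difference sequences. With intermittent communication and enough spatial heterogeneity, uncorrelated sequences become the obstruction. We also show that $W$ can decrease with $M$ along any prescribed curve, and that communicating every second step can destroy this gain.

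## 1 Introduction

**Online Learning with Many Clients.** In online federated learning, $M$ clients make decisions on their own data streams and communicate every $\tau$ steps (Mitra et al., 2021). On i.i.d. data with gradient variance $\sigma^2$, the regret per client is of order $\sigma\sqrt{T/M}$ (Dekel et al., 2012). This is called linear speedup. An unrestricted adversary can show every client the same hard sequence, and then additional clients do not help (Patel et al., 2023).

**The Stochastically Extended Adversary (SEA).** In the SEA model of Sachs et al. (2022), the adversary chooses distributions and the learner sees samples. Sahu, Jawanpuria and Sharma (2026) brought this model to federated learning. The leading term of their regret bound for FedSEA is
$$D\sqrt{T\,(\sigma^2/M+L\bar K^2)},\tag{1}$$
where $\bar K^2$ is the average suboptimality of the best fixed decision on the individual steps. Linear speedup follows when $L\bar K^2\le\sigma^2/M$. This sufficient condition fails for any fixed amount of drift once $M$ is large. In particular, it fails for the daily load cycles that motivate their work. It leaves open which kinds of drift actually prevent parallelization.

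**Predictable Sequences and Constrained Adversaries.** For a single learner, regret can be bounded by gradient variation (Sachs et al., 2022; Chen et al., 2023) or by the error of a given predictor (Rakhlin and Sridharan, 2013). Hints that are only correlated with the next gradient already help on curved domains (Dekel et al., 2017; Bhaskara et al., 2020). The closest algorithmic work is Cutkosky (2019). Without constraints, he bounds regret in terms of $\sum_t(\|g_t\|^2-2\langle g_t,h_t\rangle)$ and learns the hints $h_t$ online. We use both ideas.

Abernethy et al. (2009) express minimax regret as a supremum over joint laws of the entire $T$-step sequence. Rakhlin et al. (2011) extend this to restricted adversaries and derive upper bounds from sequential Rademacher complexities. These results do not identify the coefficient of $\sqrt T$ for a general restriction. They also do not cover clients who hold different information.

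**Proposed Framework: Drift Models.** We let the restriction on the adversary be an arbitrary list of budgets and find the quantity that replaces $L\bar K^2$ in (1). Our contributions are as follows.

- **Minimax Regret for Every Model:** We prove upper and lower bounds that match up to an absolute constant for every drift model, $M$ and $\tau$ (Theorem 1). The algorithm does not know the model.
- **The Limit of Parallelization:** We identify the regret that remains as $M\to\infty$. It is governed by martingale differences when $\tau=1$, and by uncorrelated sequences when communication is intermittent and clients are heterogeneous enough (Theorem 2).
- **Every Speedup Curve Occurs:** Adding clients can reduce the temporal term itself, at any prescribed rate. The synchronization period can change the leading term even when all clients have identical expected gradients (Theorem 3).

## 2 Preliminaries and Problem Setup

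**Federated Learning in the SEA Environment.** Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le D\}$. Time is divided into rounds $J_r=\{(r-1)\tau+1,\dots,r\tau\}$, and $T$ is a multiple of $\tau$. At step $t$, client $m$ plays $x_{t,m}\in\mathcal X$. Simultaneously, an adversary who knows the past chooses distributions $\mathcal D_{t,1},\dots,\mathcal D_{t,M}$. Let $\mathcal F_t$ contain everything up to this point. Given $\mathcal F_t$, the samples $\xi_{t,m}\sim\mathcal D_{t,m}$ are independent.

For a fixed loss $f$, write
$$f_{t,m}(x)=\mathbb E_{\xi\sim\mathcal D_{t,m}}f(x,\xi),\qquad f_t=\frac1M\sum_m f_{t,m},\qquad g_{t,m}=\nabla f(x_{t,m},\xi_{t,m}).$$
Stochastic gradients lie in the ball $B$ of radius $G$ and have variance at most $\sigma^2$ (Section 3.1).

Clients communicate at the end of each round. The observations available to client $m$ at step $t$ are therefore indexed by
$$I_{t,m}=\{(s,j): s\text{ lies in an earlier round than }t\}\cup\{(s,m):s<t\}.$$
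An algorithm may let $x_{t,m}$ be any function of these samples and of a shared random seed.

**Performance Metric.** Let $x^*$ minimize $\sum_{t\le T}f_t$ over $\mathcal X$. The network regret is
$$R_T=\frac1M\sum_{t=1}^T\sum_{m=1}^M f_t(x_{t,m})-\sum_{t=1}^Tf_t(x^*).$$

**Drift Models.** The *drift* is the array $v_{t,m}=\nabla f_{t,m}(x^*)$, set to zero for $t\le0$. Write $\mathbf v_t=(v_{t,m})_m$ and $v_t=\frac1M\sum_m v_{t,m}$.

A *drift model* is a finite or countable list of pairs $(c_j,b_j)$. Each cost $c_j:(B^M)^{n_j}\to[0,\infty)$ is continuous with $c_j(0)=0$, and each budget $b_j$ is nonnegative. Write $c_j(\mathbf v;t)=c_j(\mathbf v_{t-n_j+1},\dots,\mathbf v_t)$. An environment, meaning a loss and an adversary, is *$k$-admissible* if almost surely
$$\frac1T\sum_{t=1}^Tc_j(\mathbf v;t)\le b_j+\frac1k\qquad\text{for all }j\le k.\tag{2}$$
Some examples:

- The cost $\|v_t\|^2$ with budget $2L\bar K^2$ covers the setting of (1). Indeed, $\|v_t\|^2\le2L(f_t(x^*)-\min f_t)$ when, as in that analysis, the constraint is inactive.
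- The cost $\|v_t-v_{t-n}\|^2$ expresses slow variation ($n=1$) or approximate periodicity.
- The cost $\frac1M\sum_m\|v_{t,m}-v_t\|^2$ limits spatial heterogeneity.
- Any closed, shift-invariant set $\mathcal S\subseteq(B^M)^{\mathbb Z}$ containing $0$ defines a model. Take $b_j=0$, and let $c_j$ be the distance to the set of length-$j$ segments of $\mathcal S$.

**Unpredictable Heterogeneity.** Let $\mathcal P$ be the set of probability laws on $B$ with variance at most $\sigma^2$, with the weak topology. The space $\Omega=(\mathcal P^M\times B^M)^{\mathbb Z}$ is compact and metrizable. Denote its coordinates by $(P_{t,m},g_{t,m})$. Let $u_{t,m}$ be the mean of $P_{t,m}$, and put
$$\mathbf u_t=(u_{t,m})_m,\qquad u_t=\frac1M\sum_mu_{t,m},\qquad y_t=\frac1M\sum_mg_{t,m}.$$
We call a probability law $\mu$ on $\Omega$:

- *legal* if, for each $t$, given all $P_{s,m}$ with $s\le t$ and all $g_{s,m}$ with $s<t$, the vector $(g_{t,m})_m$ has law $\bigotimes_mP_{t,m}$;
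- *periodic* if it is invariant under the time shift by $\tau$;
- *affordable* if $\frac1\tau\sum_{t=1}^\tau\mathbb E_\mu c_j(\mathbf u;t)\le b_j$ for all $j$;
- *unpredictable* if $\mathbb E_\mu[u_t\mid g_{s,j}:(s,j)\in I_{t,m}]=0$ for all $t$ and $m$.

The *unpredictable heterogeneity* of the model is
$$W_{M,\tau}=\max\Big\{\frac1\tau\sum_{t=1}^\tau\mathbb E_\mu\|u_t\|^2:\ \mu\text{ has all four properties}\Big\}.\tag{3}$$
This is a linear program over laws. It involves neither the horizon, the loss, nor an algorithm.

We use the same symbols in an actual run. There, $P_{t,m}$ is the law of $g_{t,m}$ given $\mathcal F_t$, so $u_{t,m}=\nabla f_{t,m}(x_{t,m})$. We set $g_{t,m}=u_{t,m}=0$ for $t\le0$.

**Proposed Algorithm.** A *hint rule* $h$ consists of continuous $\mathbb R^d$-valued functions $h_{t,m}$ for $t\in[\tau]$ and $m\in[M]$. Each depends on finitely many $g_{s,j}$ with $(s,j)\in I_{t,m}$. The rule is extended to all rounds by shifting. Its score in round $r$ is
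$$F_r(h)=\|Y_r\|^2-\frac2M\sum_{t\in J_r}\sum_m\langle y_t,h_{t,m}\rangle,\qquad Y_r=\sum_{t\in J_r}y_t.\tag{4}$$
Fix an enumeration of the rules whose components are polynomials with rational coefficients. Let $\mathcal H_T$ consist of the first $T$ of them, with their values projected onto the ball of radius $\log T$.

> **Algorithm 1 (FedHint).** Input: $T$ and $D$. Set $\rho=T^{-3/8}\log T$, $Z_1=0$ and $Q_1=0$. For $r=1,\dots,T/\tau$:
>
> 1. Compute
> $$A_r=T^{3/4}+\max_{i\le r}Q_i,\quad S_r=\sqrt{A_r+\|Z_r\|^2},\quad \varphi_r=\frac{\sqrt{A_r}}{S_r},\quad\psi_r=(\varphi_r-2\rho)_+.$$
> 2. Let $\hat h^r$ be the average of the rules $h\in\mathcal H_T$, with weights proportional to $\exp\big(-T^{-1/2}\sum_{i<r}\psi_iF_i(h)\big)$.
> 3. At each step $t\in J_r$, client $m$ plays
> $$x_{t,m}=-\frac{D}{S_r}Z_r-\frac{D\psi_r}{\sqrt{A_r}}\,\hat h^r_{t,m}.$$
> 4. Exchange the gradients of the round through the server. Set $Z_{r+1}=Z_r+Y_r$ and $Q_{r+1}=Q_r+\psi_rF_r(\hat h^r)$.

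The first term in step 3 is common to all clients and has the form of the minimax strategy of Abernethy et al. (2008). The second term is a learned local update.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Convexity and Smoothness).** Each $f_{t,m}$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2 (Unbiased with Bounded Variance).** For $x\in\mathcal X$ and $\xi\sim\mathcal D_{t,m}$, we have $\mathbb E\nabla f(x,\xi)=\nabla f_{t,m}(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f_{t,m}(x)\|^2\le\sigma^2$.

**Assumption 3 (Bounded Gradients).** We have $\|\nabla f(x,\xi)\|\le G$ for $x\in\mathcal X$, and $\sigma\le G$.

Let $\mathrm{Reg}_{T,k}(\mathcal A)$ be the supremum of $\mathbb E[R_T]$ for algorithm $\mathcal A$ over all $k$-admissible environments satisfying these assumptions.

### 3.2 The Minimax Regret

**Theorem 1.** Fix $d,M,\tau$ and a drift model, and let $\Lambda=\sigma^2/M+W_{M,\tau}$.

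(a) FedHint satisfies
$$\lim_{k\to\infty}\ \limsup_{T\to\infty}\ \frac{\mathrm{Reg}_{T,k}(\mathrm{FedHint})}{D\sqrt T}\le3\sqrt\Lambda .$$

(b) For every $k$ and every algorithm $\mathcal A$, even one that knows the model,
$$\liminf_{T\to\infty}\ \frac{\mathrm{Reg}_{T,k}(\mathcal A)}{D\sqrt T}\ge\frac1{11}\sqrt\Lambda .$$

**Remark 1 (Existing Rates as Special Cases).** For the cost $\|v_t\|^2$ with budget $b\le G^2$, independent signs show that $W_{M,\tau}=b$. This recovers (1) and shows that it is tight for that model.

For the cost $\|v_t-v_{t-n}\|^2$ with budget $b$, Lemma 1 below shows that $u_t$ is orthogonal to $y_{t-n}$ in $L^2$. Hence $\mathbb E\|u_t\|^2\le\mathbb E\|u_t-y_{t-n}\|^2$, which gives $\sqrt{W_{M,\tau}}\le\sqrt b+\sigma/\sqrt M$ for every $\tau$. The case $n=1$ is the gradient-variation rate with variance $\sigma^2/M$. The case $b=0$ gives linear speedup for periodic drift of any amplitude.

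**Remark 2 (Scope).** The theorem concerns the coefficient of $\sqrt T$ with all other parameters fixed. We claim no convergence rate that is uniform over models, and the dictionary $\mathcal H_T$ is not designed for practical use.

Part (a) also applies to any larger domain with $\|x^*\|\le D$. The formula does not extend to all domains. For example, let $\sigma=0$ and let $\mathcal S$ consist of $0$ and the sequences $(1,\pm1)$, common to all clients. Then $W_{M,\tau}=0$, but on a square the second coordinate forces regret of order $\sqrt T$.

### 3.3 The Limit of Parallelization

A *temporal model* imposes $\|v_t\|\le\gamma$ through the cost $(\|v_t\|-\gamma)_+$ with budget zero. Its further costs are continuous functions of the averages $v_s\in\mathbb R^d$ alone. Such a model makes sense for every $M$ and every $G\ge\gamma$.

Consider stationary processes $(U_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ with $\mathbb Ec_j(U;0)\le b_j$ for all $j$. We define two maxima of $\mathbb E\|U_0\|^2$ over such processes:

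- $V_{\rm mart}$ is the maximum over martingale differences, meaning $\mathbb E[U_0\mid U_{-1},U_{-2},\dots]=0$.
- $V_{\rm unc}$ is the maximum over uncorrelated processes, meaning $\mathbb EU_0=0$ and $\mathbb E[U_0U_t^\top]=0$ for $t\ne0$.

Both are attained by compactness, and $V_{\rm mart}\le V_{\rm unc}$.

**Theorem 2.** Every temporal model satisfies the following.

(a) $W_{M,\tau}\ge V_{\rm mart}$ for all $M,\tau$, and $\lim_{M\to\infty}W_{M,1}=V_{\rm mart}$.

(b) $\limsup_{M\to\infty}\sup_\tau W_{M,\tau}\le V_{\rm unc}$.

(c) Suppose that the further costs are finite in number and have positive budgets. For every $\varepsilon\in(0,1)$ there is an $\ell$ such that $W_{M,\tau}\ge(1-\varepsilon)V_{\rm unc}$ whenever $\ell$ divides $\tau$, $3d\ell$ divides $M$, and $G\ge9d\ell\gamma$.

**Remark 3 (Parallelization).** For $\tau=1$, the coefficient of $\sqrt T$ tends to zero as $M\to\infty$ if and only if $V_{\rm mart}=0$.

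For example, let the drift be arbitrary except that each value must last at least two consecutive steps. In a martingale difference sequence of this kind, $U_t\ne U_{t-1}$ forces $U_{t+1}=U_t$, and hence $U_t=0$. So $\mathbb E\|U_t\|^2=\mathbb E\langle U_t,U_{t-1}\rangle=0$, and the speedup is unbounded. Yet this adversary may draw a fresh sign every second step. Bounds based on $\bar K^2$, on gradient variation or on prediction error then do not improve beyond a constant factor.

**Remark 4 (Effect of Spatial Heterogeneity).** In the FedSEA bound, spatial heterogeneity enters only the lower-order terms. For general models it can change the leading term.

Take $d=\gamma=1$ and the cost $(v_t-4v_{t-1}^3+3v_{t-1})^2$ with a small budget $b>0$. Orthogonality gives $V_{\rm mart}\le b$. The stationary process $\cos(3^t\omega)$, with $\omega$ uniform on $[0,2\pi]$ and extended to negative times, has zero cost and shows that $V_{\rm unc}\ge1/2$. The construction in part (c) nearly attains $V_{\rm unc}$ without any sampling noise. It only divides the drift unevenly among the clients.

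### 3.4 Every Speedup Curve Occurs

**Theorem 3.** Let $d=3$, $G=2$ and $\sigma\in(0,1]$. Let $1\ge w_1\ge w_2\ge\dots$ be positive numbers tending to zero. There is a closed, shift-invariant set of sequences in $\mathbb R^3$ with the following property. For every $M$, the model in which all clients share one drift from this set satisfies
$$w_M\le W_{M,1}\le2w_M,\qquad\text{and}\qquad W_{M,\tau}\ge w_1/2\quad\text{for all }\tau\ge2 .$$

**Remark 5 (Dependence on $M$ and $\tau$).** For $\tau=1$, the minimax regret in this model has order $D\sqrt{T(\sigma^2/M+w_M)}$. Choose $w_M=1$ for $M\le M_0$ and $w_M=\sigma^2/M$ afterwards. Then one additional client lowers the regret from order $D\sqrt T$ to order $D\sigma\sqrt{T/M}$. If the clients instead communicate every second step, the regret has order $D\sqrt T$ for every $M$.

## 4 Analysis and Proofs

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with everything else fixed. They are uniform over environments and sample paths. We write $\bar x_t=\frac1M\sum_mx_{t,m}$.

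### 4.1 Intermediate Results

**Lemma 1 (Basic Properties).** Each of the four properties in (3) defines a compact convex set of laws, and the maximum in (3) is attained. Under a legal law,
$$\mathbb E\|y_t\|^2=\mathbb E\|u_t\|^2+\mathbb E\|y_t-u_t\|^2,\qquad\mathbb E\|y_t-u_t\|^2\le\sigma^2/M.$$
If the law is also unpredictable, then $\mathbb Ey_t=\mathbb Eu_t=0$ and $\mathbb E[y_ty_s^\top]=\mathbb E[u_ty_s^\top]=0$ for $s<t$.

*Proof.* Legality says that
$$\mathbb E\Big[\Xi\cdot\Big(\chi\big((g_{t,m})_m\big)-\int\chi\,d\bigotimes_mP_{t,m}\Big)\Big]=0$$
for all continuous $\chi$ and all continuous functions $\Xi$ of finitely many conditioning variables. Unpredictability says that $\mathbb E\langle u_t,\chi\rangle=0$ for all continuous functions $\chi$ of finitely many gradients indexed by $I_{t,m}$. Thus all four properties are weakly closed linear conditions. The *zero law*, with $P_{t,m}=\delta_0$ and $g_{t,m}=0$, satisfies all of them.

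The variance statements follow from conditional unbiasedness and independence. For $s<t$ we have $(s,m)\in I_{t,m}$, so $\mathbb E[y_tg_{s,m}^\top]=\mathbb E[u_tg_{s,m}^\top]=0$. Averaging over $m$ gives the last claim. $\square$

In the last step, $y_s$ may be unknown to every client. It suffices that each of its summands is known to one client.

**Lemma 2 (Regret Decomposition).** Let $\mathcal E=\frac1M\sum_{t,m}\|u_{t,m}-v_{t,m}\|^2$. For any algorithm,
$$\mathbb ER_T\le\mathbb E\Big[\sum_t\langle y_t,\bar x_t\rangle+D\Big\|\sum_ty_t\Big\|+\frac L2\sum_t\max_{j,m}\|x_{t,j}-x_{t,m}\|^2-\frac{\mathcal E}{2L}\Big]+D\sigma\sqrt{T/M}.$$

*Proof.* Assumption 1 gives (Nesterov, 2004, Theorem 2.1.5)
$$f_{t,m}(x_{t,j})\le f_{t,m}(x_{t,m})+\langle u_{t,m},x_{t,j}-x_{t,m}\rangle+\tfrac L2\|x_{t,j}-x_{t,m}\|^2,$$
$$f_{t,m}(x^*)\ge f_{t,m}(x_{t,m})+\langle u_{t,m},x^*-x_{t,m}\rangle+\tfrac1{2L}\|u_{t,m}-v_{t,m}\|^2.$$
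Subtract, average over $j$ and $m$, and sum over $t$. The linear terms add up to
$$\sum_t\langle u_t,\bar x_t-x^*\rangle\le\sum_t\langle u_t,\bar x_t\rangle+D\Big\|\sum_ty_t\Big\|+D\Big\|\sum_t(y_t-u_t)\Big\|.$$
Since $\bar x_t$ is $\mathcal F_t$-measurable, $\mathbb E\langle u_t,\bar x_t\rangle=\mathbb E\langle y_t,\bar x_t\rangle$. The last sum is a martingale with second moment at most $T\sigma^2/M$. $\square$

**Lemma 3 (Pathwise Guarantee).** Let $A_{\rm end}=A_{T/\tau+1}$, defined as in step 1. FedHint satisfies:

1. $x_{t,m}\in\mathcal X$ and $\|x_{t,j}-x_{t,m}\|\le2D\rho$;
2. $|\psi_{r+1}-\psi_r|=O(T^{-3/8})$;
3. $\sum_t\langle y_t,\bar x_t\rangle+D\|\sum_ty_t\|\le(2+o(1))D\sqrt{A_{\rm end}}+o(\sqrt T)$;
4. $A_{\rm end}\le\max_{0\le r\le T/\tau}\sum_{i\le r}\psi_iF_i(h)+o(T)$ for every $h\in\mathcal H_T$.

*Proof.* (1) The common part of $x_{t,m}$ has norm $D\sqrt{1-\varphi_r^2}\le D(1-\varphi_r^2/2)$. The local part has norm at most $D\psi_r\rho$. If $\psi_r>0$, then $\rho<\varphi_r/2$ and $\psi_r\le\varphi_r\le1$, so $\psi_r\rho\le\varphi_r^2/2$.

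(2) All scores are $O(\log T)$ in absolute value, so $0\le A_{r+1}-A_r=O(\log T)$. The vector $(\sqrt{A_r},Z_r)$ therefore moves by $O(1)$ per round. It has norm at least $T^{3/8}$, and $\varphi_r$ is the first coordinate of its normalization.

(3) The triangle inequality and concavity of the square root give
$$S_{r+1}\le\sqrt{A_{r+1}}-\sqrt{A_r}+S_r+\frac{2\langle Z_r,Y_r\rangle+\|Y_r\|^2}{2S_r}.$$
Insert the definition of $x_{t,m}$, and use $1/S_r=\varphi_r/\sqrt{A_r}$ and $\varphi_r\le\psi_r+2\rho$. This yields
$$\frac1D\sum_{t\in J_r}\langle y_t,\bar x_t\rangle+S_{r+1}-S_r\le\sqrt{A_{r+1}}-\sqrt{A_r}+\frac{Q_{r+1}-Q_r}{2\sqrt{A_r}}+\frac{\rho\tau^2G^2}{T^{3/8}}.$$
Sum over $r$. We have $S_1=\sqrt{A_1}$ and $S_{T/\tau+1}\ge\|\sum_ty_t\|$, and the last terms total $O(T^{1/4}\log T)$.

It remains to bound the terms in $Q$. The numbers $\delta_r=A_r-A_1-Q_r$ are nonnegative, and $\delta_1=0$. Since $A_r$ is nondecreasing, summation by parts gives $\sum_r(\delta_{r+1}-\delta_r)/\sqrt{A_r}\ge0$. As $A_{r+1}/A_r=1+o(1)$, it follows that
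$$\sum_r\frac{Q_{r+1}-Q_r}{2\sqrt{A_r}}\le\sum_r\frac{A_{r+1}-A_r}{2\sqrt{A_r}}\le(1+o(1))\sqrt{A_{\rm end}}.$$

(4) Exponential weights with rate $\eta$, $n$ experts and losses in $[-\Gamma,\Gamma]$ has regret at most $(\log n)/\eta+\eta r\Gamma^2/2$ after $r$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The score (4) is affine in $h$. So for every $r$,
$$Q_{r+1}\le\sum_{i\le r}\psi_iF_i(h)+O(\sqrt T\log^2T).\qquad\square$$

The next lemma is the main step. It turns a bound on unpredictable laws into one hint rule that works against all legal laws.

**Lemma 4 (Duality).** For every $\varepsilon>0$ there are a rational polynomial hint rule $h$ and a finitely supported sequence $\kappa_j\ge0$ with the following property. Put
$$C(\mathbf u;t)=\sum_j\kappa_jc_j(\mathbf u;t),\qquad\alpha=\Lambda+\varepsilon-\sum_j\kappa_jb_j.$$
Then $\alpha>0$, and for all sufficiently large $N$, every legal law $\mu$ satisfies
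$$\mathbb E_\mu\sum_{r=1}^NF_r(h)\le N\tau\alpha+\mathbb E_\mu\sum_{t=1}^{N\tau}C(\mathbf u;t).\tag{5}$$

*Proof.* For legal periodic $\mu$, define
$$\mathcal L(\mu;h,\kappa)=\frac1\tau\mathbb E_\mu F_1(h)+\sum_j\kappa_j\Big(b_j-\frac1\tau\sum_{t=1}^\tau\mathbb E_\mu c_j(\mathbf u;t)\Big).$$
We claim that $\inf_{h,\kappa}\mathcal L\le\Lambda$ for every such $\mu$. There are three cases.

- If $\mu$ is not affordable, letting one $\kappa_j$ grow sends $\mathcal L$ to $-\infty$.
- If $\mu$ is not unpredictable, some component $h_{t,m}$ has $\mathbb E\langle y_t,h_{t,m}\rangle=\mathbb E\langle u_t,h_{t,m}\rangle\ne0$. Scaling it sends $\mathcal L$ to $-\infty$.
- Otherwise, Lemma 1 gives $\mathcal L(\mu;0,0)=\frac1\tau\sum_{t=1}^\tau\mathbb E\|y_t\|^2\le\Lambda$.

We use the minimax theorem of Fan (1953): maximum and infimum may be exchanged for a function that is concave and continuous on a compact convex set in its first argument, and convex in its second. Since $\mathcal L$ is affine in each argument, there are $h,\kappa$ with
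$$\max_\mu\mathcal L(\mu;h,\kappa)<\Lambda+\varepsilon.\tag{6}$$
This strict inequality survives a small uniform perturbation of $h$. By the Stone–Weierstrass theorem, we may take $h$ to be a rational polynomial rule. Evaluating (6) at the zero law gives $\alpha>0$.

To remove periodicity we use the standard averaging argument of ergodic optimization (see Jenkinson, 2019). Suppose (5) fails for legal laws $\mu_i$ and lengths $N_i\to\infty$. Average the shifts of $\mu_i$ by $0,\tau,\dots,(N_i-1)\tau$. These averages are legal, and a subsequence converges to a legal periodic law $\mu$. By continuity,
$$\mathbb E_\mu\Big[F_1(h)-\sum_{t=1}^\tau C(\mathbf u;t)\Big]\ge\tau\alpha,$$
which contradicts (6). $\square$

### 4.2 Proof of Theorem 1(a) (Upper Bound)

Fix $\varepsilon>0$ and take $h,\kappa,\alpha$ from Lemma 4. Let $k$ be at least the largest index with $\kappa_j>0$. Fix $N$ large enough that (5) holds and $\sum_j\kappa_jn_j\max c_j\le\varepsilon N\tau$. For large $T$, the projection does not affect $h$ on gradients in $B$, and $h\in\mathcal H_T$.

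*Step 1: one window.* Divide the run into windows of $N$ rounds, leaving fewer than $N$ rounds over. Consider a window $w$ whose first step is $t_w$, and condition on $\mathcal F_{t_w}$. Define a law on $\Omega$ as follows.

- Inside the window, use the actual $(P_{t,m},g_{t,m})$.
- Before it, keep the actual gradients, which are now constants, and set $P_{t,m}=\delta_{g_{t,m}}$.
- After it, use $(\delta_0,0)$.

This law is almost surely legal. The scores in the window are the actual scores. For each $j$, at most $n_j$ of the window's costs $c_j(\mathbf u;t)$ have changed. By (5) and the choice of $N$,
$$\mathbb E\Big[\sum_{r\in w}F_r(h)\,\Big|\,\mathcal F_{t_w}\Big]\le H_w:=N\tau(\alpha+\varepsilon)+\mathbb E\Big[\sum_{t\in w}C(\mathbf u;t)\,\Big|\,\mathcal F_{t_w}\Big].$$
Note that $H_w\ge0$.

*Step 2: the running maximum.* Let $X_w=\psi_{r_w}\sum_{r\in w}F_r(h)$, where $r_w$ is the first round of $w$. By Lemma 3(2), every partial sum $\sum_{i\le r}\psi_iF_i(h)$ is within $O(T^{5/8})$ of a partial sum of the $X_w$.

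The weight $\psi_{r_w}$ is $\mathcal F_{t_w}$-measurable and lies in $[0,1]$, so $\mathbb E[X_w\mid\mathcal F_{t_w}]\le H_w$. The variables $X_w-\mathbb E[X_w\mid\mathcal F_{t_w}]$ are bounded martingale differences. By Doob's inequality, their largest partial sum has expectation $O(\sqrt T)$. Since every $H_w$ is nonnegative, Lemma 3(4) gives
$$\mathbb EA_{\rm end}\le\sum_w\mathbb EH_w+o(T)\le T(\alpha+\varepsilon)+\mathbb E\sum_{t=1}^TC(\mathbf u;t)+o(T).\tag{7}$$

*Step 3: from the played points to the optimum.* If $c$ is continuous on a compact set, then $c(z)\le c(z')+\varepsilon+C'\|z-z'\|^2$ for some constant $C'$. Apply this to $C$ and use (2). For a constant $C_1$ independent of $T$,
$$\sum_{t=1}^TC(\mathbf u;t)\le\sum_{t=1}^TC(\mathbf v;t)+\varepsilon T+C_1\mathcal E\le T\sum_j\kappa_j\Big(b_j+\frac1k\Big)+\varepsilon T+C_1\mathcal E.$$
Together with (7), this gives
$$\mathbb EA_{\rm end}\le T\big(\Lambda+3\varepsilon+\|\kappa\|_1/k\big)+C_1\mathbb E\mathcal E+o(T).$$

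*Step 4: combining the bounds.* The consensus term in Lemma 2 is at most $2LD^2\rho^2T=o(\sqrt T)$. Lemma 2, Lemma 3(3) and Jensen's inequality give, for large $T$,
$$\mathbb ER_T\le2D\sqrt{T\big(\Lambda+3\varepsilon+\|\kappa\|_1/k\big)}+D\sigma\sqrt{T/M}+\Big[3D\sqrt{C_1\mathbb E\mathcal E}-\frac{\mathbb E\mathcal E}{2L}\Big]+o(\sqrt T).$$
The bracket is at most $\frac92C_1LD^2$. Divide by $D\sqrt T$, and let $T\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. Since $\sigma/\sqrt M\le\sqrt\Lambda$, the claim follows. $\square$

### 4.3 Proof of Theorem 1(b) (Lower Bound)

Let $\lambda$ be the lower limit in the statement. We give two adversaries, both for the loss $f(x,\xi)=\langle\xi,x\rangle$. For this loss, $g_{t,m}=\xi_{t,m}$, $v_{t,m}=u_{t,m}$, and
$$R_T=\sum_t\langle u_t,\bar x_t\rangle+D\Big\|\sum_tu_t\Big\|.\tag{8}$$

*The drift term.* Let $\mu$ attain (3). Fix a multiple $\ell$ of $\tau$ with $n_j\max c_j\le\ell/(4k)$ for all $j\le k$. The adversary generates $\lfloor T/\ell\rfloor$ independent copies of the segment $t=1,\dots,\ell$ of $\mu$, and then plays $\delta_0$. Within a copy, it draws $(P_{t,m})_m$ from its conditional law given the part already generated, and sets $\mathcal D_{t,m}=P_{t,m}$. Legality ensures that the samples have the correct conditional law.

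We first check admissibility. In each copy, the terms $c_j(\mathbf u;t)$ that depend only on that copy have a bounded sum with mean at most $\ell b_j$. These sums are independent. All other terms total at most $T/(4k)+O(1)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(T)}$ the total cost is at most $T(b_j+\frac1{2k})$ for every $j\le k$.

Let the adversary switch permanently to $\delta_0$ if a running cost exceeds this level. Since $c_j(0)=0$, the level is then exceeded by only $O(1)$. The modified adversary is therefore $k$-admissible for large $T$. The modification changes $\mathbb ER_T$ by $o(1)$, so we may analyze the original process.

The play $x_{t,m}$ depends on the seed, on earlier copies, and on gradients of the current copy indexed by $I_{t,m}$. The first two are independent of the current copy. Unpredictability thus gives $\mathbb E\langle u_t,x_{t,m}\rangle=0$, and (8) yields
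$$\mathbb ER_T\ge D\,\mathbb E\Big\|\sum_ty_t\Big\|-D\sigma\sqrt{T/M}.$$
The sums of $y_t$ over the copies are bounded and i.i.d. By Lemma 1, they are centered and their covariance $\Sigma$ has trace at least $\ell W_{M,\tau}$.

If $a_i$ are the eigenvalues of $\Sigma\neq0$, Cauchy–Schwarz gives $(\sum_ia_iz_i^2)^{1/2}\ge\sum_ia_i|z_i|/(\sum_ia_i)^{1/2}$. So a centered Gaussian vector with covariance $\Sigma$ has expected norm at least $\sqrt{2\operatorname{tr}\Sigma/\pi}$. The central limit theorem now gives
$$\lambda\ge\sqrt{2W_{M,\tau}/\pi}-\sigma/\sqrt M.\tag{9}$$

*The noise term.* Let $\beta=1/(4\sqrt{MT})$, and draw a uniform sign $\theta$. Let all samples be i.i.d. on $\{\pm\sigma e_1\}$ with mean $\theta\beta\sigma e_1$. The drift tends to zero, so this adversary is $k$-admissible for large $T$.

The two possible laws of the $MT$ samples have relative entropy at most
$$MT\beta\log\frac{1+\beta}{1-\beta}\le\frac83MT\beta^2=\frac16.$$
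By Pinsker's inequality, their total variation distance is below $1/3$. Hence $\mathbb E[\theta\langle e_1,\bar x_t\rangle]\ge-D/3$, and (8) gives $\mathbb ER_T\ge\frac23\beta\sigma DT$. Thus $\sigma/\sqrt M\le6\lambda$.

Combining this with (9) gives $W_{M,\tau}\le\frac{49\pi}2\lambda^2$. Therefore $\Lambda\le(36+\frac{49\pi}2)\lambda^2\le121\lambda^2$. $\square$

### 4.4 Proof of Theorem 2 (Limit of Parallelization)

*Parts (a) and (b).* If $U$ attains $V_{\rm mart}$, then setting $P_{t,m}=\delta_{U_t}$ for all $m$ gives a law with all four properties. So $W_{M,\tau}\ge V_{\rm mart}$.

For the upper bounds, take any $M_i\to\infty$, any periods $\tau_i$, and maximizers in (3). Shift each maximizer by a uniform offset in $[\tau_i]$. Then $(u_t)$ is stationary, meets the budgets, and has $\mathbb E\|u_0\|^2=W_{M_i,\tau_i}$. Every subsequence has a further subsequence converging in law to a stationary process $U$ that meets the budgets, and the second moments converge along it.

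By Lemma 1, $\mathbb Eu_t=0$, and for $s<t$,
$$\|\mathbb E[u_tu_s^\top]\|=\|\mathbb E[u_t(u_s-y_s)^\top]\|\le G\sigma/\sqrt{M_i}.$$
So $U$ is uncorrelated, which proves (b).

If all $\tau_i=1$, every client knows the past averages $y_s$. Then $\mathbb E\langle u_0,\chi(y_{-1},\dots,y_{-n})\rangle=0$ for every Lipschitz $\chi$. Replacing each $y_s$ by $u_s$ changes this expectation by $O(M_i^{-1/2})$. So $U$ is a martingale difference sequence, which proves (a).

*Part (c).* We use a real-valued form of additive secret sharing. For $z\in[0,1]$ and $\omega$ uniform on $[0,1)$, put
$$q_1=\lfloor z+\omega\rfloor,\qquad q_2=z+\omega-q_1,\qquad q_3=-\omega-\tfrac12.$$
These shares sum to $z-\frac12$, and each has absolute value at most $3/2$. The first is Bernoulli with mean $z$. The laws of the other two do not depend on $z$. Thus the law of each single share is an affine function of $z$.

Let $U$ attain $V_{\rm unc}$. Divide time into blocks of length $\ell$ aligned with the rounds, and use an independent copy of $(U_1,\dots,U_\ell)$ in each block. Divide the clients into $3d\ell$ equal groups indexed by $(s,i,a)\in[\ell]\times[d]\times[3]$.

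In each block, for each $(s,i)$, form shares of $z=(U_s^{(i)}+\gamma)/(2\gamma)$ with a fresh $\omega$. Group $(s,i,a)$ receives the point mass at $6d\ell\gamma\,q_ae_i$ at step $s$ of the block, and $\delta_0$ at the other steps. These gradients have norm at most $9d\ell\gamma\le G$. Their network average at step $s$ is exactly $U_s$.

The resulting law is legal and periodic. At step $t$ of a block, a client has information about earlier blocks, which are independent of this one. From the current block it has at most one share $q_a$, belonging to some $(s,i)$ with $s<t$. For bounded measurable $\chi$, the conditional mean $\mathbb E[\chi(q_a)\mid U]$ is affine in $U_s^{(i)}$. Since $U$ is centered and uncorrelated, $\mathbb E[U_t\chi(q_a)]=0$. So the law is unpredictable.

The constraint $\|u_t\|\le\gamma$ holds exactly. Each further cost has average at most $b_j+n_j\bar c_j/\ell$, where $\bar c_j$ is the maximum of $c_j$ on arguments of norm at most $\gamma$. Choose $\ell$ so that this average is at most $b_j/(1-\varepsilon)$ for each of these finitely many costs. Mix the law with the zero law, giving the latter weight $\varepsilon$. The mixture has all four properties and has value $(1-\varepsilon)V_{\rm unc}$. $\square$

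### 4.5 Proof of Theorem 3 (Speedup Curves)

Each step will announce the next sign in a code that can be read only from sufficiently many samples. The code rests on moment matching for binomial mixtures, as in Tian et al. (2017).

*The model.* Choose positive numbers $a_n$, strictly decreasing to zero, with $a_n\le\min\{\sigma,\sqrt{w_n/2}\}$. For $n\ge1$, let $\mathcal Z_n\subset\mathbb R^2$ consist of the points
$$p=\Big(\pm a_n,\ a_n\,\frac{2i-n-1}{n+1}\Big),\qquad i=0,\dots,n+1.$$
These sets are disjoint and do not contain $0$, and $\|p\|^2\le w_n$ on $\mathcal Z_n$. For such a point put $\Theta(p)=(-1)^i\sqrt{w_n}$, and put $\Theta(0)=0$.

Let $\mathcal S_n$ be the set of sequences $\big(p_t,\Theta(p_{t-1})\big)_{t\in\mathbb Z}$ with all $p_t\in\mathcal Z_n\cup\{0\}$, and let $\mathcal S=\bigcup_n\mathcal S_n$. Each $\mathcal S_n$ is closed and contains $0$, and these sets shrink uniformly to $0$. So $\mathcal S$ is closed and shift-invariant. A periodic law is affordable exactly when, almost surely, all clients share one mean sequence in $\mathcal S$. Write $z_t$ for the second coordinate of $p_t$.

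*Lower bounds.* Draw the $p_t$ independently from $\mathcal Z_n$, with a uniform sign and an independent index $i\sim\mathrm{Bin}(n+1,\frac12)$. Then $\mathbb Ep_t=0$. Each client observes $(p_t,\Theta(p_{t-1}))$ with $z_t$ replaced by an independent $\pm\sigma$ variable of mean $z_t$. These gradients have variance at most $\sigma^2$ and norm at most $2$.

The probability of any given outcome of at most $n$ of these variables is a polynomial in $i$ of degree at most $n$. For every such polynomial $q$,
$$\sum_{i=0}^{n+1}(-1)^i\binom{n+1}iq(i)=0.$$
So $\Theta(p_t)$ has conditional mean zero given at most $n$ of the step-$t$ gradients and any earlier gradients.

For $\tau=1$, take $n=M$. The law is unpredictable, and so $W_{M,1}\ge w_M$.

For $\tau\ge2$, take $n=1$ and set $p_t=0$ at the last step of each round. Whenever $p_t\ne0$, a client at step $t+1$ has seen only its own step-$t$ gradient. The law is again unpredictable, and so $W_{M,\tau}\ge(1-1/\tau)w_1\ge w_1/2$.

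*Upper bound.* Let $\tau=1$, let $\mu$ have all four properties, and fix $n<M$. Choose a polynomial $\pi$ of degree at most $n+1\le M$ that interpolates $\Theta$ on $\mathcal Z_n$ as a function of the second coordinate.

Form $\hat\pi_t$ by replacing each power $z^j$ in $\pi(z)$ with $\prod_{m=1}^jg_{t,m}^{(2)}$. By legality, $\hat\pi_t$ is a conditionally unbiased estimate of $\pi(z_t)$. Since $\Theta(p_t)=u_{t+1}^{(3)}$,
$$\Theta(p_t)\pi(z_t)=y_{t+1}^{(3)}\hat\pi_t-\big(y_{t+1}^{(3)}-u_{t+1}^{(3)}\big)\hat\pi_t-\Theta(p_t)\big(\hat\pi_t-\pi(z_t)\big).$$
Each of the three terms on the right is a bounded martingale difference sequence. For the first, this follows from unpredictability, in the filtration of the gradients. For the other two, it follows from legality, in the full filtration. Therefore
$$\frac1N\sum_{t=1}^N\Theta(p_t)\pi(z_t)\to0\quad\text{in }L^2.$$
Multiply by the indicator that $(u_s)_s\in\mathcal S_n$. The $t$-th summand becomes $w_n\mathbf 1\{p_t\in\mathcal Z_n\}$. Taking expectations and using stationarity gives $\mu(p_0\in\mathcal Z_n)=0$.

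Thus, almost surely, every $p_t$ is zero or lies in some $\mathcal Z_n$ with $n\ge M$. It follows that $\|u_t\|^2\le2w_M$. $\square$

## 5 Conclusion

For every drift model, the leading term of the minimax network regret is determined, up to an absolute constant, by the averaged noise $\sigma^2/M$ and the unpredictable heterogeneity $W_{M,\tau}$. A single algorithm attains it without knowing the model. Large drift need not prevent parallelization, since only drift that no client can predict contributes to $W_{M,\tau}$. What the clients can predict depends on their number, their synchronization period and how the drift is divided among them. Open directions include finite-horizon rates for specific models, domains with flat faces, and the coefficient of $\log T$ for strongly convex losses.
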